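# On Learning from Population Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of *Learning from Label Proportions* (LLP) usually assumes that the learner sees every instance counted in a proportion. Published statistics are different. The proportion covers all $N$ residents of a location, while attributes are available for only $r$ of them. We ask how many residents must be seen in order to learn individual labels, when each location has its own unknown distribution of attributes. We determine the minimax rate for every $N$ and $r$, for finite hypothesis classes containing the target. Two respondents always suffice: for $2\le r\le N$, a location is worth $\Theta(r^2/N^2)$ labeled examples. With one respondent, deterministic labels and $N\ge3$, a location is worth $\Theta(2^{-N})$ examples. With one respondent and noisy labels, learning is possible if and only if $N$ is odd, and the optimal error from $m$ locations then decays as $m^{-1/N}$. All the rates are attained by Empirical Proportion Risk Minimization with explicit losses.

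## 1 Introduction

An election office publishes the vote share of every precinct. A survey records the age, education and occupation of a few voters in each precinct, but not their votes. Almost everyone counted in a published share is therefore unknown to the analyst. How many people per precinct must be surveyed before one can learn how individuals vote?

Yu et al. [1] describe this scenario as *learning with population proportions*, an application of their framework of *Empirical Proportion Risk Minimization* (EPRM). They propose to sample $r\ge \ln(2/\delta)/(2\epsilon^2)$ people per location, so that the proportion in the sample is within $\epsilon$ of the published one. That argument controls proportions. We study individual labels, in their model where instances are conditionally independent given the location.

The answer depends on the population size $N$, which does not appear in their condition. The table gives the optimal error from $m$ locations, with $\Lambda=\ln(|\mathcal H|/\delta)$ and all entries capped at 1.

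| Respondents | Deterministic labels | Noisy labels |
|---|---|---|
| $2\le r\le N$ | $(N/r)^2\,\Lambda/m$ | $(N/r)^2\,\Lambda/m$ |
| $r=1$, odd $N\ge3$ | $2^N\Lambda/m$ | $(\Lambda/m)^{1/N}$ |
| $r=1$, even $N\ge4$ | $2^N\Lambda/m$ | not learnable |
| $r=1$, $N=2$ | $\sqrt{\Lambda/m}$ | not learnable |

Upper and lower bounds match up to absolute constants, except that for one respondent with noisy labels the lower-bound constants depend on $N$.

Section 5 treats two or more respondents, and Section 6 treats one. We then extend the results to variable sizes and VC classes (Section 7), and apply them to survey design and to counts published with noise (Section 8).

## 2 Related Works

**Rates for LLP.** For bags drawn *iid* from a single distribution, Busa-Fekete et al. [2] gave unbiased risk estimates, and Li et al. [3] proved fast rates for EPRM. Error of order $\Lambda/m$ for well-specified problems, up to logarithms, is obtained in [4, 5]. This is the rate at the endpoint $r=N$ of our table. Other work allows bags that share their class-conditional distributions [6], bags formed according to the attributes [7], or more general hidden correspondences between instances and labels [8]. To our knowledge, the cost of unseen bag members has not been determined.

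**Sampled groups.** Flaxman et al. [9] combine regional vote totals with census samples through distribution regression. The theory of that method [10] concerns prediction for whole groups. Correcting a regression for the sampling error of group means goes back at least to Deaton [11]. The closest learning result is by Bibaut et al. [12], who minimize a debiased squared group residual over a general class. They bound that residual and prove convergence to a minimum-norm solution, since group means need not identify the target.

Our loss for $r\ge2$ is such a correction, with the finite-population factor of survey sampling [13]. The correction is not new. Our contribution in that case is the optimal instance-level rate.

**Tools.** We use the methods of Le Cam and Assouad [14], a smooth prior as in the van Trees inequality [15], and Devroye's large ghost sample [16].

## 3 The Learning Setting: Learning from Population Proportions

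Let $\mathcal H$ be a class of functions $\mathcal X\to[0,1]$ containing an unknown target $h^*$. Let $\Pi$ be an unknown and arbitrary distribution over distributions on $\mathcal X$. A *location* is generated as follows.

1. Draw $D\sim\Pi$.
2. Draw the *residents* $x_1,\dots,x_N$ independently from $D$.
3. Draw independent labels $y_i\in\{0,1\}$ with means $h^*(x_i)$. Put $S=\sum_{i\le N}y_i$ and $\alpha=S/N$.

The learner knows $N$. For each of $m$ independent locations it observes $\alpha$ and the *respondents* $x_1,\dots,x_r$. The error of a predictor is
$$\mathrm{er}(h)=\mathbb E_{D\sim\Pi}\,\mathbb E_{x\sim D}\big(h(x)-h^*(x)\big)^2 .$$
We call $\mathcal H$ *binary* if its members take values in $\{0,1\}$. Labels are then deterministic, and $\mathrm{er}(h)$ is the misclassification probability of $h\in\mathcal H$.

Until Section 7, $\mathcal H$ is finite and $\Lambda=\ln(|\mathcal H|/\delta)$. We write $q=\mathbb E_{x\sim D}h^*(x)$ for the positive rate of a location. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

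**Definition 1.** Fix $m,d\ge1$ and $0<\delta\le1/8$. Error $\epsilon$ is *unavoidable* if there is a class of $2^d$ hypotheses with the following property. For every learner, possibly randomized and improper, some $h^*$ and $\Pi$ make its error at least $\epsilon$ with probability greater than $\delta$.

Our lower bounds hold for all such $m,d,\delta$. Since $m$ labeled examples give optimal error of order $\Lambda/m$, we say that a location is *worth $w$ examples* when the optimal error is of order $\min\{1,\Lambda/(mw)\}$.

## 4 The Framework: EPRM on Respondents

Let $L(h)$ be a loss computed from $h(x_1),\dots,h(x_r)$ and $\alpha$. EPRM returns any $\hat h\in\mathcal H$ minimizing the total loss over the $m$ locations. Write $Z_h=L(h)-L(h^*)$. Our upper bounds use the following form of the Chernoff bound.

**Lemma 1.** Suppose that for each $h\in\mathcal H$ there is $\tau\ge0$ with $\mathbb E e^{-\tau Z_h}\le1-\omega(h)$. Then $\omega(\hat h)\le\Lambda/m$ with probability at least $1-\delta$.

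For lower bounds we construct two instances whose roles are hard to tell apart. Let $\mathsf{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 2.** Take four points $z_0,z_1,z_+,z_-$ with target values $0,\ 1,\ \frac12+a,\ \frac12-a$. Given $\Pi$ on these points, let $P$ be the law of one observation, and let $P'$ be its image when the names $z_+$ and $z_-$ are exchanged. We call $\Pi$ an *$(a,\gamma,w)$-gadget* if
$$\mathbb E D(z_+)=\mathbb E D(z_-)=\gamma\qquad\text{and}\qquad \mathsf{Hel}^2(P,P')\le w.$$

**Lemma 2.** If an $(a,\gamma,w)$-gadget exists, then error $c\,a^2\gamma\min\{1,\Lambda/(mw)\}$ is unavoidable. The class used has a domain of $2d+2$ points, and it is binary when $a=1/2$.

All proofs are in the appendix.

## 5 Learning with Two or More Respondents

Write $\langle f\rangle=\frac1r\sum_{i\le r}f(x_i)$. We subtract from the squared proportion error an estimate of the sampling variance:
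$$L(h)=(\langle h\rangle-\alpha)^2-\lambda\big(\langle h^2\rangle-\langle h\rangle^2\big),\qquad \lambda=\frac{N-r}{N(r-1)}.\tag{1}$$

**Theorem 1.** Let $2\le r\le N$.

(a) With probability at least $1-\delta$, EPRM with loss (1) satisfies
$$\mathrm{er}(\hat h)\le C\,\frac{N^2}{r^2}\cdot\frac{\Lambda}{m}.$$

(b) Error $c\min\{1,N^2\Lambda/(r^2m)\}$ is unavoidable, even for binary classes.

The theorem follows from Lemmas 1 and 2 and the next two lemmas. In Lemma 3, take $\tau=c_0r^2/N$ and $\kappa=0$. Positive $\kappa$ is used only in Section 8.

**Lemma 3.** There is an absolute constant $0<c_0\le1/320$ such that, for loss (1), all $0<\tau\le c_0r^2/N$ and all $0\le\kappa\le r/(4N)$,
$$\mathbb E\exp\Big(-\tau\big(Z_h-\kappa\langle h-h^*\rangle^2\big)\Big)\le1-\frac{\tau\,\mathrm{er}(h)}{8N}.$$

**Lemma 4.** There is a single $\Pi$ that is a $(\frac12,\frac16,Cr^2/N^2)$-gadget for all $N$ and all $0\le r\le N$.

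The square has an intuitive explanation. Exchanging the labels of two equally common types of people changes the respondents' contribution to $S$ by about $\sqrt r$. The respondents determine $q$ only to within $1/\sqrt r$, so for $r\le N/2$ the contribution of the other residents is uncertain by about $N/\sqrt r$. The squared ratio of these quantities is $r^2/N^2$. If all locations shared one known $D$, the uncertainty would be $\sqrt N$ and the squared ratio would be $r/N$.

## 6 Learning with One Respondent

With $r=1$ the sampling variance cannot be estimated, and other losses are needed.

### 6.1 Labels Are Deterministic

Call a location *pure* if $S\in\{0,N\}$. Define
$$L(h)=-h(x_1)\,g(S),\qquad g(s)=N-2s+2^N\big(\mathbf 1\{s=N\}-\mathbf 1\{s=0\}\big).\tag{2}$$
At a pure location, this loss strongly rewards the known label of the respondent. At every other location it rewards the *minority* label.

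**Theorem 2.** Let $r=1$ and consider binary classes.

(a) For $N\ge3$, EPRM with loss (2) satisfies $\mathrm{er}(\hat h)\le32\cdot2^N\Lambda/m$ with probability at least $1-\delta$.

(b) For $N\ge3$, error $c\min\{1,2^N\Lambda/m\}$ is unavoidable.

(c) For $N=2$, the corresponding bounds are $\sqrt{2\Lambda/m}$ and $c\min\{1,\sqrt{\Lambda/m}\}$.

A second respondent thus reduces the cost of one labeled example from order $2^N$ locations to order $N^2$. The lower bound chooses $\Pi$ so that, given either $x_1=z_+$ or $x_1=z_-$, the count $S$ is within $O(2^{-N})$ of $\mathrm{Bin}(N,\frac12)$ in total variation.

### 6.2 Labels Are Noisy

The learner can evaluate $\prod_{i\le N}(y_i-t)=(1-t)^S(-t)^{N-S}$ for any $t$. By conditional independence,
$$\mathbb E\Big[\prod_{i\le N}(y_i-t)\,\Big|\,D,x_1\Big]=(h^*(x_1)-t)(q-t)^{N-1}.\tag{3}$$
For odd $N$ the last factor is nonnegative at every location, so (3) changes sign exactly at $t=h^*(x_1)$. This suggests the loss
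$$L(h)=-\int_0^{h(x_1)}(1-t)^S(-t)^{N-S}\,dt.\tag{4}$$
For even $N$ the unseen residents contribute a second sign change, which can be confused with the first.

**Theorem 3.** Let $r=1$, and let $c_N>0$ denote a constant depending only on $N$.

(a) For odd $N$, EPRM with loss (4) satisfies $\mathrm{er}(\hat h)\le64(\Lambda/m)^{1/N}$ with probability at least $1-\delta$.

(b) For odd $N$, error $c_N\min\{1,(\Lambda/m)^{1/N}\}$ is unavoidable.

(c) For even $N$, two different targets, each with its own $\Pi$, give identical laws of the observations. Error $c_N$ is unavoidable for every $m$.

## 7 Extending the Results to Variable Sizes and VC Classes

Suppose that $(N,r)$ is random, observed, and independent of $D$. Multiply loss (1) by $r^2/N$, and ignore locations with $r<2$. Averaging Lemma 3 over $(N,r)$ shows that a location is worth at least $c\,\mathbb E[\mathbf 1\{r\ge2\}r^2/N^2]$ examples. The gadget of Lemma 4 does not depend on the sizes, so a location is worth at most $C\,\mathbb E[r^2/N^2]$. The two bounds match whenever $r\ge2$ almost surely.

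They also match when individuals are sampled independently, in the manner of the $\kappa$-model of [1].

**Corollary 1.** Let $N\ge2$, and let each resident be a respondent independently with probability $p\ge1/N$. Then a location is worth $\Theta(p^2)$ examples.

Indeed, $\mathbb E[r(r-1)]\ge N^2p^2/2$ and $\mathbb Er^2\le N^2p^2+Np\le2N^2p^2$.

For VC classes, the rates hold for each class up to a logarithmic factor. We assume the usual measurability conditions.

**Corollary 2.** Let $\mathcal H$ be any binary class with $4\le VC(\mathcal H)<\infty$. Part (a) of Theorems 1 and 2 holds with $\Lambda$ replaced by $C\big(VC(\mathcal H)\ln(2mr)+\ln(2/\delta)\big)$. Part (b) of both theorems holds for this class with $\Lambda$ replaced by $VC(\mathcal H)+\ln(1/\delta)$.

## 8 Applications

**Survey design.** With a budget of $n=mr$ respondents and $r\ge2$, the optimal error is of order $\min\{1,N^2\Lambda/(nr)\}$. In the worst case it is therefore best to cover few locations thoroughly. No choice of $m$ and $r$ independent of $N$ guarantees accurate individual labels, however well the sample proportion approximates the published one.

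**Counts published with noise.** An agency may perturb its counts to protect privacy. The effect on learning can be determined up to constants.

**Corollary 3.** Let $2\le r\le N$, and suppose that $S+\zeta$ is published, where $\zeta\sim\mathcal N(0,\sigma^2)$ is independent of everything else. Then a location is worth $\Theta\big(r^2/(N^2+r\sigma^2)\big)$ examples. EPRM with loss (1), applied to the noisy proportion, attains this rate.

Noise with standard deviation up to $N/\sqrt r$ thus changes the minimax rate by only a constant factor. Our lower bounds concern the worst $\Pi$, so they are not privacy guarantees for a particular population.

## 9 Conclusion

We determined how well individual labels can be learned from population proportions and a sample of residents. From two respondents on, the cost is the inverse square of the sampled fraction. With one respondent, it is exponential in the population size for deterministic labels, and with noisy labels learnability depends on the parity of that size. The analysis assumes that one target in $\mathcal H$ governs all locations, and it does not address computation. The logarithmic gap in Corollary 2 and the best constants $c_N$ in Theorem 3 remain open.

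## 10 Appendix

We use the following standard facts [14, Chapter 2]. $\mathsf{Hel}$ is a metric. Its square is jointly convex, does not increase under post-processing, and satisfies
$$\mathsf{Hel}^2(P,Q)\le\int\frac{(dP-dQ)^2}{dP+dQ}\le\|P-Q\|_1\le2 .$$
The two error probabilities of any test between $P^m$ and $Q^m$ sum to at least
$$\max\Big\{1-\sqrt m\,\mathsf{Hel}(P,Q),\ \ \tfrac12\big(1-\tfrac12\mathsf{Hel}^2(P,Q)\big)^{2m}\Big\}.\tag{5}$$

### 10.1 Appendix of Section 4

**Proof of Lemma 1.** If $\hat h=h$, the $m$ independent copies of $Z_h$ have a nonpositive sum. By Markov's inequality, this has probability at most $(\mathbb Ee^{-\tau Z_h})^m\le e^{-m\omega(h)}$. Take a union bound over all $h$ with $\omega(h)>\Lambda/m$. ∎

**Proof of Lemma 2.** Use the points $z_0,z_1$ and $z_{j,+},z_{j,-}$ for $j\le d$. For $\theta\in\{\pm1\}^d$, let
$$h_\theta(z_0)=0,\qquad h_\theta(z_1)=1,\qquad h_\theta(z_{j,\pm})=\tfrac12\pm\theta_ja.$$
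Define $\Pi_\theta$ as follows. With probability $1-\rho$, $D$ is the point mass at $z_0$. Otherwise choose $j$ uniformly and draw $D$ from the gadget, with $z_{j,\theta_j}$ and $z_{j,-\theta_j}$ in the roles of $z_+$ and $z_-$.

Given the learner's output $\hat h$, let $\hat\theta_j=1$ if $\hat h(z_{j,+})\ge\frac12$, and $\hat\theta_j=-1$ otherwise. Each wrong sign contributes at least $a^2\gamma\rho/d$ to the error.

Take $\rho=\min\{1,d/(4mw)\}$. By convexity, flipping one sign changes the law of an observation by at most $\rho w/d\le1/(4m)$ in $\mathsf{Hel}^2$. By (5), for uniform $\theta$ each sign is wrong with probability at least $1/4$. Hence at least $d/8$ signs are wrong with probability at least $1/7>\delta$. This shows that error $a^2\gamma\rho/8$ is unavoidable.

Next, always choose $j=1$, and take $\rho=\min\{\frac12,\ln(1/\delta)/(8mw)\}$. The laws for $\theta_1=\pm1$ satisfy $\mathsf{Hel}^2\le\min\{1,\rho w\}$, so $1-\frac12\mathsf{Hel}^2\ge e^{-\rho w}$. By (5), under one of them the sign is wrong with probability at least $\frac14e^{-2m\rho w}\ge\frac14\delta^{1/4}>\delta$. The error is then at least $a^2\gamma\rho$.

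The larger of the two bounds proves the lemma. ∎

### 10.2 Appendix of Section 5

**Proof of Lemma 3.** Condition on $D$. Put $v=h-h^*$, $b=\mathbb E_Dv$ and $\beta=\mathbb E_Dv^2$. We prove the bound $1-\tau\beta/(8N)$, and averaging over $D$ then gives the lemma.

Let $V(f)=\langle f^2\rangle-\langle f\rangle^2$, and set
$$\Delta=\langle v\rangle,\qquad \xi=\langle h^*\rangle-\alpha,\qquad G=V(h)-V(h^*).$$
Then
$$Z:=Z_h-\kappa\Delta^2=(1-\kappa)\Delta^2+2\Delta\xi-\lambda G.$$
Since $\sqrt V$ is a seminorm and $V(h),V(h^*)\le\frac14$, we have $G^2\le\langle v^2\rangle\le1$. Also $\lambda\le2/r$, $\kappa\le1/4$ and $\tau\le r/320$.

*Step 1: the mean.* Given the unordered labeled population, the respondents are a simple random sample. For such a sample, $\lambda V(h)$ is an unbiased estimate of the variance of $\langle h\rangle$ [13, Chapter 2]. Hence
$$\mathbb EL(h)=\mathbb E\Big(\frac1N\sum_{i\le N}h(x_i)-\alpha\Big)^2.$$
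Given all residents, $\alpha$ has mean $\frac1N\sum_ih^*(x_i)$. Therefore, as in [3] for fully observed bags,
$$\mathbb EZ_h=\mathbb E\Big(\frac1N\sum_{i\le N}v(x_i)\Big)^2=\frac\beta N+\Big(1-\frac1N\Big)b^2.$$
Using $\mathbb E\Delta^2\le b^2+\beta/r$ and $\kappa\le r/(4N)$, we get
$$\mathbb EZ\ge\tfrac14(b^2+\beta/N).\tag{6}$$

*Step 2: weighted moments.* The vector $Y=\sqrt r\,(\Delta-b,\ \xi)\in\mathbb R^2$ is a sum of independent centered vectors, one for each labeled resident. Their norms are at most $3/\sqrt r$ for respondents and $\sqrt r/N$ for the others. The squares of these bounds sum to at most 10, so Hoeffding's lemma gives $\mathbb Ee^{t\cdot Y}\le e^{5|t|^2}$ for all $t\in\mathbb R^2$.

Let $\Phi=e^{|Y|^2/40}$. It is the average of $e^{t\cdot Y}$ over $t\sim\mathcal N(0,I/20)$. The corresponding average of $e^{5|t|^2}$ equals 2, so $\mathbb E\Phi\le2$.

Fix $t$, put $K=e^{6|t|}$, and let $\mathbb E_t$ denote expectation under the law with density proportional to $e^{t\cdot Y}$. Residents remain independent under this law. Each labeled respondent has a density $f$ relative to its original law with $|\ln f|\le6|t|/\sqrt r$. Thus $f\le K$ and $|f-1|\le K/\sqrt r$. It follows that
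$$\mathbb E_t\langle v^2\rangle\le K\beta,\qquad|\mathbb E_tv(x_1)-b|\le K\sqrt{\beta/r},\qquad\mathbb E_t\Delta^2\le2b^2+3K^2\beta/r.$$
Multiply the first and third bounds by $\mathbb Ee^{t\cdot Y}$ and average over $t$. The function $e^{5|t|^2+12|t|}$ is integrable against $\mathcal N(0,I/20)$, so
$$\mathbb E[\langle v^2\rangle\Phi]\le C\beta,\qquad\mathbb E[\Delta^2\Phi]\le C(b^2+\beta/r).\tag{7}$$

*Step 3: large $|b|$.* From $2|\Delta\xi|\le\Delta^2/4+4\xi^2$ and $\Delta^2\ge b^2/2-(\Delta-b)^2$, we obtain $Z\ge b^2/4-(4|Y|^2+2)/r$. Thus
$$e^{-\tau Z}\le e^{-\tau b^2/4+2\tau/r}\,\Phi^{160\tau/r}\le2\Phi^{1/2}.\tag{8}$$
By Jensen's inequality, $\mathbb E\Phi^{160\tau/r}\le2^{160\tau/r}\le e^{111\tau/r}$. If $b^2\ge500/r$, it follows that
$$\mathbb Ee^{-\tau Z}\le e^{-\tau/r}\le1-\frac{\tau\beta}{8N}.$$

*Step 4: small $|b|$.* If $b^2<500/r$, then $|\Delta|+2|\xi|\le(23+3|Y|)/\sqrt r$. Hence
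$$Z^2\le C\Phi^{1/2}\big(\Delta^2/r+\langle v^2\rangle/r^2\big).$$
Apply the inequality $e^{-x}\le1-x+\frac{x^2}2\max\{1,e^{-x}\}$ together with (6), (7) and (8):
$$\mathbb Ee^{-\tau Z}\le1-\frac\tau4\Big(b^2+\frac\beta N\Big)+C\tau^2\Big(\frac{b^2}r+\frac\beta{r^2}\Big).$$
The last term is at most $Cc_0\tau(b^2+\beta/N)$, and $C$ does not depend on $c_0$. Choosing $c_0\le1/(8C)$ completes the proof. ∎

**Proof of Lemma 4.** Draw $q$ from the density $\psi(q)\propto(q-\frac13)^2(\frac23-q)^2$ on $[\frac13,\frac23]$, and set
$$D(z_+)=D(z_-)=\tfrac16,\qquad D(z_1)=q-\tfrac16,\qquad D(z_0)=\tfrac56-q.$$
For a density $\varphi$, write $J(\varphi)=\int(\varphi')^2/\varphi$. Then $J(\psi)$ is a finite absolute constant. If $r>N/2$, the claim follows from $\mathsf{Hel}^2\le2$. Assume $r\le N/2$, and put $n=N-r$.

The respondents have the same law under $P$ and $P'$. Condition on them, and let $n_0,n_1,n_+,n_-$ count their types. The posterior density $\varphi$ of $q$ depends only on $(n_0,n_1)$ and vanishes at both endpoints. The count $S$ is distributed as $n_1+n_++T$ under $P$ and as $n_1+n_-+T$ under $P'$, where
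$$\mathbb P(T=s)=p(s):=\int B_n(s;q)\varphi(q)\,dq$$
and $B_n(\cdot\,;q)$ is the binomial mass function.

We have $\partial_qB_{n+1}(s;q)=(n+1)\big(B_n(s-1;q)-B_n(s;q)\big)$. Integration by parts gives
$$p(s)-p(s-1)=\frac1{n+1}\int B_{n+1}(s;q)\varphi'(q)\,dq.$$
Also $B_{n+1}(s;q)\le B_n(s;q)+B_n(s-1;q)$. By Cauchy–Schwarz,
$$\frac{(p(s)-p(s-1))^2}{p(s)+p(s-1)}\le\frac1{(n+1)^2}\int B_{n+1}(s;q)\frac{\varphi'(q)^2}{\varphi(q)}\,dq.$$
Summing over $s$ gives $\mathsf{Hel}^2(T,T+1)\le J(\varphi)/(n+1)^2$. By the triangle inequality, a shift by $k$ costs at most $k^2$ times this bound. Given $(n_0,n_1)$, the difference $n_+-n_-$ is a sum of at most $r$ independent fair signs. Therefore
$$\mathsf{Hel}^2(P,P')\le\frac{r\,\mathbb EJ(\varphi)}{(n+1)^2}.$$

Finally,
$$\frac{\varphi'(q)}{\varphi(q)}=\frac{\psi'(q)}{\psi(q)}+\Big(\frac{n_1}{q-1/6}-\frac{n_0}{5/6-q}\Big).$$
Given $q$, the bracket is a sum of $r$ independent centered terms, each of variance at most 12. Squaring and averaging over $q$ and the respondents gives $\mathbb EJ(\varphi)\le J(\psi)+12r$. Hence $\mathsf{Hel}^2(P,P')\le Cr^2/N^2$. ∎

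### 10.3 Appendix of Section 6.1

**Proof of Theorem 2(a).** Condition on $D$ and $x_1$, and put $n=N-1\ge2$. If $h(x_1)=h^*(x_1)$, then $Z_h=0$. Otherwise $Z_h=g(S)$ when $y_1=1$, and $Z_h=-g(S)=g(N-S)$ when $y_1=0$. In both cases $Z_h$ is distributed as $g(1+\mathrm{Bin}(n,t/2))$ for some $t\in[0,2]$. Its mean is
$$\mu=n-1-nt+2t^n.$$

Bernoulli's inequality $t^n\ge1+n(t-1)$ gives $\mu\ge t^n$. As a function of $t\ge0$, $\mu$ is convex and is minimized at the point $t_0$ with $t_0^{n-1}=\frac12$. So also
$$\mu\ge(n-1)(1-t_0)\ge1-t_0^{n-1}=\tfrac12.$$
Moreover $|g|\le2^N$, and the second moment of $Z_h$ is at most
$$(N-2)^2+4^N(t/2)^n\le2^N(1+2t^n)\le4\cdot2^N\mu.$$

Take $\tau=2^{-N}/8$ and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. The conditional mean of $e^{-\tau Z_h}$ is at most $1-\tau\mu/2\le1-\tau/4$. Averaging gives
$$\mathbb Ee^{-\tau Z_h}\le1-2^{-N}\mathrm{er}(h)/32,\tag{9}$$
and Lemma 1 applies. ∎

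**Proof of Theorem 2(b).** Draw $u\in[1/N,1]$ with density $N(1+u)^N/(Bu)$, where $B$ is the normalizing constant. With probability $\frac12$, let $D$ put mass $u/(1+u)$ on $z_+$ and the rest on $z_0$. Otherwise let it put that mass on $z_-$ and the rest on $z_1$. For $s\ge1$,
$$P(z_+,s)=\frac N{2B}\binom{N-1}{s-1}\int_{1/N}^1u^{s-1}du=\frac1{2B}\binom Ns\big(1-N^{-s}\big).$$
The last expression is also correct for $s=0$. By symmetry, $P(z_-,s)=P(z_+,N-s)$. Since $\sum_s\binom NsN^{-s}\le e$,
$$\mathsf{Hel}^2(P,P')\le2\sum_s|P(z_+,s)-P(z_-,s)|\le\frac{2e}B,\qquad\gamma\ge\frac{2^N-e}{2B}.$$

To estimate $B$, write it as $\int_{1/N}^1\frac{1+u}u\,N(1+u)^{N-1}du$. The factor $(1+u)/u$ is at least 2. It is at most 3 on $[\frac12,1]$ and at most $N+1$ on $[\frac1N,\frac12]$. For $N\ge3$ this gives
$$2^N\le2(2^N-e)\le B\le3\cdot2^N+(N+1)(3/2)^N\le5\cdot2^N.$$
We have a $(\frac12,\gamma,6\cdot2^{-N})$-gadget with $\gamma\ge1/20$, and Lemma 2 applies. ∎

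**Proof of Theorem 2(c).** For $N=2$, we have $Z_h=2$ if the location is pure and $h(x_1)\ne y_1$, and $Z_h=0$ otherwise. Let $\beta_y$ be the $D$-mass of the mistakes of $h$ whose true label is $y$. Then
$$\mathbb P(Z_h>0)\ge\mathbb E(\beta_0^2+\beta_1^2)\ge\mathrm{er}(h)^2/2.$$
So $h$ is selected with probability at most $e^{-m\,\mathrm{er}(h)^2/2}$. A union bound gives the upper bound.

For the lower bound, use the two kinds of location from part (b), with a fixed mass $\eta$ in place of $u/(1+u)$. Then $P(z_+,1)=P(z_-,1)$ and $P(z_+,2)=P(z_-,0)=\eta^2/2$. This is a $(\frac12,\eta/2,2\eta^2)$-gadget. Apply Lemma 2 with $\eta=\min\{1,\sqrt{\Lambda/m}\}$. ∎

### 10.4 Appendix of Section 6.2

**Proof of Theorem 3(a).** Let $v=h(x_1)-h^*(x_1)$. The integrand in (4) has absolute value at most 1, so $|Z_h|\le|v|$. For $v\ne0$, put $u_0=(q-h^*(x_1))/v$. By (3), and since $N-1$ is even,
$$\mathbb E[Z_h\mid D,x_1]=|v|^{N+1}\int_0^1u(u_0-u)^{N-1}du\ge\frac{|v|^{N+1}}{N4^N}.$$
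For the inequality, restrict to $u\ge\frac12$ and note that $\int_{1/2}^1(u_0-u)^{N-1}du$ is smallest at $u_0=\frac34$.

Let $\epsilon=\mathrm{er}(h)>0$. Then $\mathbb EZ_h^2\le\epsilon$, and Jensen's inequality gives $\mathbb EZ_h\ge\mu:=\epsilon^{(N+1)/2}/(N4^N)$. With $\tau=\mu/(2\epsilon)\le1$,
$$\mathbb Ee^{-\tau Z_h}\le1-\tau\mu+\tau^2\epsilon=1-\frac{\epsilon^N}{4N^2\,16^N}\le1-\Big(\frac\epsilon{64}\Big)^N,$$
where we used $4N^2\le4^N$. If $\epsilon=0$, take $\tau=0$. Lemma 1 completes the proof. ∎

**Proof of Theorem 3(b) and (c).** Let $u$ be uniform on $[-1,1]$. For a polynomial $\varphi$ of degree at most $N-1$, define
$$M_\varphi(t)=\mathbb E\big[\varphi(u)(u-t)^{N-1}\big].$$
If $M_\varphi=0$, then $\varphi$ is orthogonal to $1,u,\dots,u^{N-1}$, so $\varphi=0$. Thus $\varphi\mapsto M_\varphi$ is a linear bijection on polynomials of degree at most $N-1$. Let $M$ be the image of the constant 1. It is an odd polynomial for even $N$, and an even polynomial for odd $N$.

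For $a>0$, define $\varphi_+$ and $\varphi_-$ by
$$M_{\varphi_\pm}(t)=\begin{cases}(t\pm a)\,M(t)/t,&N\text{ even},\\[4pt] \dfrac{tM(t)\mp aM(a)}{t\mp a},&N\text{ odd}.\end{cases}$$
By the parity of $M$, the right sides are polynomials of degree $N-1$. They have the same leading coefficient as $M$, so $\mathbb E\varphi_\pm(u)=1$. Their coefficients tend to those of $M$ as $a\to0$, so $\varphi_\pm\to1$ uniformly on $[-1,1]$. Fix $a=a_N\in(0,1]$ such that $0\le\varphi_\pm\le2$ there.

For $0<\eta\le\frac16$, let $h^*(z_\pm)=\frac12\pm\eta a$. Draw $u$ and set $D(z_\pm)=\varphi_\pm(u)/12$. Split the remaining mass between $z_0$ and $z_1$ so that the positive rate is $q=\frac12+\eta u$. This is possible because $D(z_+)+D(z_-)\le\frac13\le\min\{q,1-q\}$. Here $\gamma=1/12$.

Evaluating (3) at $\frac12+\eta t$ and averaging over $u$ gives
$$\sum_{s=0}^NP(z_\pm,s)\,b_s(t)=\frac{\eta^N}{12}(\pm a-t)M_{\varphi_\pm}(t),\qquad b_s(t)=\big(\tfrac12-\eta t\big)^s\big(-\tfrac12-\eta t\big)^{N-s}.\tag{10}$$
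The polynomials $b_0,\dots,b_N$ are linearly independent.

For even $N$, the right side of (10) equals $\eta^N(a^2-t^2)M(t)/(12t)$ for both signs. Hence $P(z_+,s)=P(z_-,s)$ for all $s$, which means $P=P'$. Take $\eta=\frac16$ and apply Lemma 2 with $w=\Lambda/m$. This proves (c).

For odd $N$, the right side equals $\eta^N(-tM(t)\pm aM(a))/12$. Since $\sum_s(-1)^{N-s}\binom Nsb_s(t)=1$, we obtain
$$|P(z_+,s)-P(z_-,s)|=\binom Ns\frac{\eta^NaM(a)}6.$$
Both $q$ and $h^*(z_\pm)$ lie in $[\frac13,\frac23]$, so $P(z_\pm,s)\ge3^{-N}/12$. Therefore $\mathsf{Hel}^2(P,P')\le C_N\eta^{2N}$, with $C_N$ depending only on $N$. We have an $(\eta a,\frac1{12},C_N\eta^{2N})$-gadget. Lemma 2 with $\eta=\frac16\min\{1,(\Lambda/m)^{1/(2N)}\}$ proves (b). ∎

### 10.5 Appendix of Sections 7 and 8

**Proof of Corollary 2.** For the lower bounds, place the binary class of Lemma 2 on a shattered set, with $d=\lfloor VC(\mathcal H)/2\rfloor-1$.

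For the upper bounds, let $U_h=e^{-\tau Z_h}$, with $\tau$ as in the finite case. Lemma 3 or (9) gives $\mathbb EU_h\le u_h:=1-w\,\mathrm{er}(h)$, where $w=c_0r^2/(8N^2)$ or $w=2^{-N}/32$. In particular $u_h\ge\frac12$.

There is also an envelope $F\ge U_h$, not depending on $h$, with $\mathbb EF\le4$. For loss (2), take $F=2$. For loss (1), we have $Z_h\ge-\xi^2-2/r$, so we may take $F=2e^{r\xi^2/40}\le2\Phi$.

Draw an $m\times m$ array of independent observations $O_{kl}$ whose first column is the training set. Put
$$R_h=\prod_{k=1}^m\frac{U_h(O_{k1})}{\frac1m\sum_lU_h(O_{kl})}.$$
Given each row up to its order, every $R_h$ has mean 1. It depends on $h$ only through the values of $h$ at $m^2r$ points. Sauer's lemma therefore gives $\mathbb E\sup_hR_h\le\Gamma:=(m^2r+1)^{VC(\mathcal H)}$.

Let $W=\prod_k\big(1+2F(O_{k1})/m\big)$, so that $\mathbb EW\le e^8$. Given the first column, the $k$-th denominator of $R_h$ has mean at most $u_h\big(1+2F(O_{k1})/m\big)$. The rows are independent, so Jensen's inequality gives
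$$\mathbb E\sup_h\frac{\prod_kU_h(O_{k1})}{u_h^m\,W}\le\Gamma.$$
Apply Markov's inequality to this supremum and to $W$. With probability at least $1-\delta$, every $h$ satisfies
$$\prod_kU_h(O_{k1})\le4e^8\,\Gamma\,\delta^{-2}\,e^{-mw\,\mathrm{er}(h)}.$$
For $\hat h$ the left side is at least 1. Taking logarithms gives the claim. ∎

**Proof of Corollary 3.** The noise replaces $Z_h$ by $Z_h-2\Delta\zeta/N$. Integrating out $\zeta$ turns $e^{-\tau(Z_h-2\Delta\zeta/N)}$ into $e^{-\tau(Z_h-\kappa\Delta^2)}$, with $\kappa=2\tau\sigma^2/N^2$. Choose
$$\tau=\frac{c_0Nr^2}{N^2+r\sigma^2}.$$
Then $\tau\le c_0r^2/N$ and $\kappa\le2c_0r/N\le r/(4N)$. Lemmas 3 and 1 give the upper bound.

For the lower bound, use the gadget of Lemma 4. Adding noise does not increase $\mathsf{Hel}^2$, so the bound $Cr^2/N^2$ still holds. Given the respondents, the two laws are mixtures, with the same weights, of Gaussians whose means differ by $k=n_+-n_-$. For such Gaussians,
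$$\mathsf{Hel}^2=2\big(1-e^{-k^2/(8\sigma^2)}\big)\le\frac{k^2}{4\sigma^2}.$$
By convexity and $\mathbb Ek^2\le r$,
$$\mathsf{Hel}^2(P,P')\le\min\Big\{\frac{Cr^2}{N^2},\frac r{4\sigma^2}\Big\}\le\frac{C'r^2}{N^2+r\sigma^2}$$
for an absolute constant $C'$. Lemma 2 completes the proof. ∎
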